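# Robust Markov Decision Processes as Explicit Games: Balls Are Easy, Polytopes Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) induces a stochastic game in which the environment picks distributions from uncertainty sets. This game is exponentially large for polytopes given by inequalities and infinite for $L^2$-balls, so recent solvers avoid building it. We ask whether a different, small game could take its place, and we obtain opposite answers in the two cases.

For *polytopes*, the blow-up is inherent. Consider a single transition to $n^2$ successors whose two marginals are known and whose correlation is not. Every game whose non-negative rewards are affine in those of the RMDP, and which approximates its value within a factor $n^{1/2-\varepsilon}$, has length $2^{n^{\Omega(1)}}$. This holds under constant support, and for two-player games with arbitrary cycles. The threshold is sharp, since polynomial length suffices for a factor $O(\sqrt n)$.

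For *$L^2$-balls* inside the simplex, the blow-up is avoidable. A ball over $d$ successors is simulated to precision $\varepsilon$ by an acyclic game with $O(d\log(d/\varepsilon))$ transitions.

## 1 Introduction

**Robust Markov decision processes.** In an RMDP (Iyengar 2005; Nilim and El Ghaoui 2005), the agent chooses an action, and an adversarial environment then chooses the successor distribution from an uncertainty set. Treating the environment as a second player gives a turn-based stochastic game (SG). For polytopic sets, it suffices to give this player one action per vertex (Chatterjee et al. 2024).

Meggendorfer, Weininger, and Wienhöft (2025), henceforth MWW, point out that this *induced SG* can be exponentially large for polytopes and is infinite for curved sets. They therefore perform Bellman updates *implicitly*, by optimizing over the uncertainty set. They show that such updates are efficient for polytopes in vertex or half-space representation and for $L^p$-balls.

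**Is the Blow-Up Inherent?** The induced SG is only one way to write an RMDP as a game. The environment could instead assemble its distribution in many small steps, interleaved with coin flips. The game could contain cycles, and the agent could challenge the environment's choices. Counting vertices says nothing about such games. If a small one always existed, implicit updates could be replaced by a preprocessing step followed by any SG solver.

We therefore ask: *which uncertainty sets can be translated into small finite games?* We leave the structure of the game unrestricted. We require only that the structure be independent of the RMDP's rewards, and that the game's non-negative rewards be affine functions of them.

**Hard Polytopes.** Suppose two components each move to one of $n$ states uniformly at random, with unknown correlation. The resulting polytope is described by $2n$ equations and non-negativity, and its implicit update is an assignment problem. We show that every translation of length $2^{n^{o(1)}}$ misjudges the value by a factor $n^{1/2-o(1)}$. Moreover, its additive error is asymptotically no better than that of a trivial game without choices (Theorem 2). Both thresholds are attained by small games (Proposition 1). The lower bounds persist under the *Constant-Support* Assumption of MWW, even if every probability is at least half of its uniform value.

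**Easy Balls.** An $L^2$-ball has infinitely many extreme points. Nevertheless, it can be simulated by a game whose size is nearly linear in the number of successors and logarithmic in the inverse precision (Theorem 3). Hence constant-support RMDPs with $L^2$-balls have polynomial-length translations with exponentially small error, also for undiscounted objectives (Corollary 1).

**Technical Contribution.** The main obstacle to a lower bound is cyclic behaviour. A play can last exponentially long, so unrolling the game yields nothing. We show that any SG, viewed as a function of its rewards, is nevertheless approximated by a *monotone Boolean circuit* of quasi-polynomial size (Theorem 1). We combine this with a gap version of the monotone lower bound for matching due to Cavalar et al. (2025). For balls, we repeatedly double the number of vertices of a polygon, using only choices and coin flips and never leaving the simplex.

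**Summary.** Implicit updates are exponentially more succinct than any translation into a game. Among the families for which MWW give efficient updates, polytopes in half-space representation are the only one without translations of size polynomial in the input and the inverse precision of a single update.

**Related Work.** The correspondence between polytopic RMDPs and games is developed by Chatterjee et al. (2024), MWW, and Latha et al. (2026). MWW and Asadi et al. (2026, Rem. 29) note the exponential size of the vertex construction. We know of no earlier lower bound covering other constructions.

Suilen and Pérez (2026) show that discounted RMDPs with half-space descriptions are solvable in polynomial time. Our result is compatible with theirs: it concerns the size of a game that works for all rewards, and it needs no complexity assumption.

Lower bounds are known for acyclic one-player computations, that is, $(\max,+)$-circuits. See Jerrum and Snir (1982) for the exact assignment problem and Jukna and Seiwert (2020) for approximation. Hertrich and Loho (2024) bound monotone neural networks through extension complexity. That method cannot apply here, because our polytope has a small linear description. The ideas that we borrow are credited where they are used.

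## 2 Preliminaries

We write $\Delta_d$ for the set of distributions on $[d]=\{1,\dots,d\}$. The *support function* of a compact set $P$ is $h_P(v)=\max_{p\in P}p\cdot v$. Logarithms are binary. A *monotone circuit* consists of Boolean inputs, constants, and binary AND and OR gates.

**Turn-based Stochastic Game.** An SG has finitely many states, each owned by a maximizer or a minimizer, and finitely many actions. Each action has a reward $r(s,a)\ge0$ and a distribution $\mathsf P(s,a)$. We consider expected total reward (TR) and long-run average reward (LRA). Discounted reward is the special case of TR in which every step stops the play with a fixed probability. The Bellman operator is

$$(TX)(s)=\operatorname{opt}_a\Big(r(s,a)+\sum_{s'}\mathsf P(s,a)(s')\,X(s')\Big),$$

where opt is max or min according to the owner of $s$, and $0\cdot\infty=0$.

We use two standard facts (Chen et al. 2013; Liggett and Lippman 1969):

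- The TR value $V$ satisfies $TV=V$. It is the least *pre-fixpoint*, that is, the least $X\in[0,\infty]^S$ with $TX\le X$.
- For TR and LRA, both players have optimal memoryless deterministic (MD) policies.

**Robust MDP.** An RMDP assigns a closed uncertainty set $\mathcal P(s,a)$ to each state-action pair, independently of the other pairs. It has *constant support* if, for each pair, all distributions in $\mathcal P(s,a)$ have the same support. For a maximizing environment, an implicit update evaluates $h_{\mathcal P(s,a)}$.

**Problem Statement.** We fix the transition structure of an RMDP and regard its reward vector $v\ge0$ as variable.

**Definition 1 (Translation).** A *translation* is a finite SG $\mathcal G$ with an initial state and rational probabilities, in which every reward has the form $c_0+\sum_i c_iv_i$ with rational $c_0,c_i\ge0$. Its value at the initial state is denoted $\mathrm{val}_{\mathcal G}(v)$. Its *length* $L\ge2$ is the number of bits needed to list its states, transitions and coefficients, with numbers in binary.

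We ask how long $\mathcal G$ must be if $\mathrm{val}_{\mathcal G}(v)$ is to approximate the value of the RMDP for all $v$.

The induced SG of a rational polytopic RMDP is a translation. So is any game obtained by replacing uncertain transitions with fixed sub-games, copying states, or rescaling rewards. The sign condition is automatic if the game's rewards are affine in $v$ and non-negative for all $v\ge0$. Some restriction on the use of $v$ is necessary, since a game depending arbitrarily on $v$ could simply pay out the value.

**Gadgets.** Our constructions for balls use a very restricted kind of sub-game. A *gadget* is an acyclic MDP without rewards, controlled by the environment, with one entry and $d$ exits. It *realizes* the polytope $Q\subseteq\Delta_d$ of exit distributions attainable by its policies. Its *size* is its number of transitions.

## 3 Connection between SGs and Monotone Circuits

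The value of a translation is monotone in $v$. We show that it can also be *computed* monotonically, up to a small relative error.

**Theorem 1 (Monotone Simulation – Proof in App. A).** *Let $\mathcal G$ be a translation of length $L$ with a TR or LRA objective. Let $0<\delta\le1$ and $t\ge\delta$. There is a monotone circuit of size $(L/\delta)^{O(\log L)}$ that, on Boolean input $v$,*

- *accepts if $\mathrm{val}_{\mathcal G}(v)>(1+\delta)t$, and*
- *rejects if $\mathrm{val}_{\mathcal G}(v)\le t$.*

**Challenges.** Value iteration is monotone, but it may need exponentially many steps. Rounding the iterates up to a small grid forces early termination at a pre-fixpoint. With a uniform grid, however, this pre-fixpoint can be useless.

**Example 1 (Uniform Grids Fail).** Let $q=2^{-b}$. States $s$ and $s'$ move to each other with probability $1-q$ and stop otherwise. State $s$ has reward $q$ and state $s'$ has reward $0$. Both values are close to $1/2$. A pre-fixpoint satisfies

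$$X(s)\ge q+(1-q)X(s'),\qquad X(s')\ge(1-q)X(s).$$

If $X(s)<1$, these inequalities force $0<X(s)-X(s')<q$. So a uniform grid needs about $2^b$ points to certify any bound below $1$.

**Concave Images of the Value.** The example suggests preserving the *gaps* between values, each up to a small relative error. A concave transformation provides room for such errors. Asadi and Chatterjee (2026) use convex transformations with truncated increments in this way to obtain short certificates for concurrent games.

**Lemma 1 (Concave Images).** *Let $V$ be the TR value. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave with all slopes at least $1$, and set $\varphi(\infty)=\infty$. Then $\varphi\circ V$ is a pre-fixpoint.*

*Proof.* Consider an action with reward $r$ and distribution $p$. Jensen's inequality and the slope bound give

$$r+p\cdot(\varphi\circ V)\le r+\varphi(p\cdot V)\le\varphi(r+p\cdot V).$$

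This also holds if $p\cdot V=\infty$. As $\varphi$ is increasing, it commutes with max and min. Hence $T(\varphi\circ V)\le\varphi\circ TV=\varphi\circ V$. ∎

**A Universal Grid.** The gaps depend on $v$, whereas the circuit needs one grid for all $v$. We obtain such a grid by a halving argument, similar to the succinct tree coding of Jurdziński and Lazić (2017).

**Lemma 2 (Universal Grid – Proof in App. A).** *Let $N,b\ge2$ and $0<\eta\le1/4$. There is a set $\Omega\subset[0,\infty)$ of size $(Nb/\eta)^{O(\log N)}$ with the following property. For all $m\le N$ and $g_1,\dots,g_m\in[2^{-b},2^b]$, it contains points $0=y_0<\dots<y_m$ with*

$$|y_i-y_{i-1}-g_i|\le\eta g_i\qquad(1\le i\le m).$$

*Proof Sketch for Theorem 1.* Sort the values and stretch consecutive gaps by slowly decreasing factors between $1+\delta$ and $1$. Realize the stretched gaps in $\Omega$, accurately enough that the factors still decrease. By Lemma 1, this yields a pre-fixpoint on the grid that is at most $(1+\delta)V$. Value iteration rounded up to the grid therefore stabilizes between $V$ and $(1+\delta)V$. With grid points encoded in unary, each round is a monotone circuit. LRA is reduced to TR by discounting. ∎

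## 4 Translating Polytopes

**Definition 2 (Unknown Correlation).** For $n\ge2$ and $\theta\in[0,1)$, let

$$P_{n,\theta}=\Big\{p\in\mathbb R^{n\times n}:\ \sum_j p_{ij}=\tfrac1n\ \ \forall i,\quad \sum_i p_{ij}=\tfrac1n\ \ \forall j,\quad p_{ij}\ge\tfrac{\theta}{n^2}\Big\}.$$

The RMDP $\mathcal M_{n,\theta}$ starts with a single action, which has reward $0$ and uncertainty set $P_{n,\theta}$. Successor $(i,j)$ incurs the cost $v_{ij}$, once for TR and forever for LRA. The environment maximizes the cost.

The value of this RMDP is $h(v)=h_{P_{n,\theta}}(v)$. The RMDP is polytopic, and it has constant support when $\theta>0$. It thus satisfies both of the assumptions considered by MWW, and one implicit update computes its value.

**Theorem 2 (No Small Translation).** *Fix $\theta\in[0,1)$. Let $\mathcal G$ be a translation of length $L$ with a TR or LRA objective.*

*(a) Fix $0\le\varepsilon<(1-\theta)/2$. If $|\mathrm{val}_{\mathcal G}(v)-h(v)|\le\varepsilon$ for all $v\in\{0,1\}^{n\times n}$, then*

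$$\log L=\Omega\big((n/\log^2n)^{1/6}\big).$$

*(b) Let $K\ge1$. If $h(v)\le\mathrm{val}_{\mathcal G}(v)\le K\,h(v)$ for all $v\in\{0,1\}^{n\times n}$, then*

$$\log L=\Omega\Big(\big(n/(K^2\log^2n)\big)^{1/6}\Big).$$

We identify a Boolean matrix $v$ with a bipartite graph on $n+n$ vertices. Cavalar et al. (2025) prove that detecting a perfect matching requires monotone circuits of size $2^{n^{1/3-o(1)}}$. We need a version with a large gap. It follows from their argument after changing the distribution of rejected graphs, and we give the full proof.

**Lemma 3 (Matching with a Gap – Proof in App. B).** *There is a constant $c>0$ such that the following holds. Let $0<\gamma\le1/4$ and suppose that*

$$w=\big\lfloor c\,(\gamma^2n/\log^2n)^{1/3}\big\rfloor\ge1.$$

*A monotone circuit that accepts every perfect matching, and rejects every graph with a vertex cover of size at most $4\gamma n$, has at least $2^{w-1}$ gates.*

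*Proof of Theorem 2.* If $v$ is a perfect matching, then $p_{ij}=(1-\theta)v_{ij}/n+\theta/n^2$ defines a point of $P_{n,\theta}$. Hence $h(v)\ge1-\theta$. If $v$ has a vertex cover of size at most $4\gamma n$, then $h(v)\le4\gamma$, because every row and column carries mass $1/n$.

For (a), put $\beta=1-\theta-2\varepsilon>0$ and choose

$$\gamma=\beta/16,\qquad \delta=\beta/4,\qquad t=\varepsilon+\beta/4.$$

Graphs with a small cover have game value at most $t$. Perfect matchings have game value at least $t+3\beta/4>(1+\delta)t$.

For (b), choose

$$\gamma=\frac{1-\theta}{16K},\qquad t=\delta=\frac{1-\theta}{4}.$$

Graphs with a small cover have game value at most $t$, and perfect matchings have game value at least $4t$.

In both cases $\delta$ is a constant. Theorem 1 gives a monotone circuit of size $2^{O(\log^2L)}$ that separates the two kinds of graphs. Lemma 3 then yields $\log^2L=\Omega(w)$. For bounded $w$, the claimed bounds already follow from $L\ge2$. ∎

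Part (a) also holds for a minimizing environment, where the value is $1-h(\mathbf 1-v)$. In that case, apply Theorem 1 to the complements of the two kinds of graphs and pass to the dual circuit, which is monotone and has the same size.

**Sharpness.** Neither the additive threshold $(1-\theta)/2$ nor the exponent in the multiplicative threshold $\sqrt n$ can be improved.

**Proposition 1 (Matching Upper Bounds – Proof in App. B).** *For fixed rational $\theta$, there are acyclic one-player translations $\mathcal G_1,\mathcal G_2$ with TR objective and length polynomial in $n$ such that:*

*(a) $|\mathrm{val}_{\mathcal G_1}(v)-h(v)|\le(1-\theta)/2$ for all $v\in[0,1]^{n\times n}$.*

*(b) $h(v)\le\mathrm{val}_{\mathcal G_2}(v)\le2\lceil\sqrt{2n}\rceil\,h(v)$ for all $v\ge0$.*

**Implications for Combining Constraints.** The set of distributions with uniform row sums has a gadget of size $O(n^2)$: draw a row and let the environment pick a column. The same holds for uniform column sums. The intersection of these two sets is $P_{n,0}$. Thus, imposing two individually easy constraints at once can make every translation exponentially long, while the implicit update remains a small linear program.

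## 5 Translating Balls

An $L^2$-ball with centre $q\in\Delta_d$ and radius $\rho$ is the set

$$P=\Big\{p\in\mathbb R^d:\ \sum_ip_i=1,\ \|p-q\|_2\le\rho\Big\}.$$

We assume $P\subseteq\Delta_d$. This includes all balls in which each of the $d$ successors always has positive probability. Approximating $P$ by a list of vertices takes $\varepsilon^{-\Omega(d)}$ points for $d\ge3$ and small $\varepsilon$. A gadget can be exponentially smaller in both parameters.

**Theorem 3 (Gadgets for $L^2$-Balls).** *Let $P\subseteq\Delta_d$ be an $L^2$-ball with centre $q$, and let $0<\varepsilon\le1/2$. There is a gadget of size $O(d\log(d/\varepsilon))$ that realizes a polytope $Q$ with*

$$q+(1-\varepsilon)(P-q)\subseteq Q\subseteq P.$$

*Proof Sketch – Full Proof in App. C.* A choice between two gadgets realizes the convex hull of their polytopes. A fair coin flip realizes their Minkowski average.

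Take a regular polygon and its rotation by half a step. Their convex hull and their average both have twice as many vertices, and they again differ by half a step. After rescaling, the construction can be repeated, so each doubling costs constantly many states. We adapt this recursion to circular arcs, so that all intermediate points correspond to non-negative probabilities. We then build the ball one coordinate at a time, using two arcs per coordinate. ∎

The reduction to planar discs and the logarithmic size parallel the polyhedral approximation of Ben-Tal and Nemirovski (2001). Their construction uses reflections, which are not available in a gadget. That convex hulls and Minkowski sums can produce polygons with exponentially many vertices was shown by Hrubeš and Yehudayoff (2021).

Undiscounted objectives can amplify local errors, so the logarithmic dependence on $1/\varepsilon$ matters.

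**Corollary 1 (Translating $L^2$-RMDPs – Proof in App. C).** *Let all uncertainty sets of an RMDP be $L^2$-balls in which every possible successor always has probability at least $p_{\min}>0$. For TR or LRA and $0<\delta\le1$, there is a translation whose value is within a factor $1+\delta$ of the RMDP's value for every reward function. Its length is polynomial in the number of states and actions and in $\log(1/(\delta p_{\min}))$.*

**Other Uncertainty Sets.** If polynomial dependence on $1/\varepsilon$ is acceptable, the usual rounding technique for knapsack problems handles the other common balls.

**Proposition 2 (Separable Sets – Proof in App. C).** *Let $q\in\Delta_d$, and let $c_i:[0,1]\to[0,\infty]$ be convex and lower semicontinuous with $c_i(q_i)=0$. Put $P=\{p\in\Delta_d:\sum_ic_i(p_i)\le1\}$. For $0<\varepsilon\le1$, a gadget of size $O(d^4/\varepsilon^3)$ realizes a set $Q\subseteq P$ such that every point of $P$ is within $L^1$-distance $4\varepsilon$ of $Q$.*

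This covers intervals, weighted $L^p$-balls, and Kullback–Leibler and $\chi^2$ balls. By Theorem 2(a), the analogous statement for polytopes in half-space representation fails already for a constant $\varepsilon$.

## 6 Conclusion

We have shown that a simple constant-support polytope admits no small translation into a stochastic game, and we have determined the additive and multiplicative errors at which small translations become possible. In contrast, $L^2$-balls admit very small ones.

Two quantitative questions remain. We do not expect the exponent $1/6$ in Theorem 2 to be optimal. Moreover, the theorem bounds the binary length of a game, so it does not exclude games with few transitions whose numbers need exponentially many bits.

## A Details for Section 3

### A.1 The Universal Grid – Lemma 2

Let

$$F=\{j2^a:\ j,a\in\mathbb Z,\ |j|\le4N/\eta,\ \eta2^{-b-1}<2^a\le\eta2^b\}.$$

This set is symmetric and has $O(Nb/\eta)$ elements. We show by induction on $m$ that there are points $z_0<\dots<z_m$ such that:

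1. $|z_i-z_{i-1}-g_i|\le\eta g_i$ for all $i$;
2. one of the points is $0$;
3. each point is a sum of at most $\log(m+1)$ elements of $F$.

For $m=0$, take $z_0=0$. Otherwise let $g_k$ be a largest gap. Apply the induction hypothesis separately to the blocks of indices $0,\dots,k-1$ and $k,\dots,m$. Choose $a$ with $\eta g_k/2<2^a\le\eta g_k$. Keep a block with the most points in place. Translate the other block by a multiple $\tau$ of $2^a$ such that $|z_k-z_{k-1}-g_k|\le2^a$.

Properties 1 and 2 now hold. Each block contained $0$ before the translation, so both $0$ and $\tau$ occur among the resulting points. Therefore

$$|\tau|\le z_m-z_0\le2Ng_k\le(4N/\eta)\,2^a,$$

and $\tau\in F$. The translated block has at most $(m+1)/2$ points. Each of them is thus a sum of at most $\log((m+1)/2)+1=\log(m+1)$ elements of $F$. This proves property 3.

Finally, put $y_i=z_i-z_0$, and let $\Omega$ consist of all non-negative sums of at most $2\log(N+1)$ elements of $F$. ∎

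### A.2 Monotone Simulation – Theorem 1

We first treat TR.

**Step 1: Normal Form.** Replace every distribution by a chain of binary coin flips. Replace every reward by a chain of steps, each paying a constant or a constant multiple of one input. This preserves TR values. The resulting game has at most $N=O(L)$ states and actions, and polynomial length.

Fix a Boolean $v$ and let $V$ be the value vector. It is the value of the Markov chain induced by a pair of optimal MD policies. Its finite entries are zero on recurrent states and solve a non-singular linear system on transient states. By Cramer's rule, they have numerators and denominators at most $H=2^{\mathrm{poly}(L)}$, where $H\ge2$ does not depend on $v$.

**Step 2: A Pre-Fixpoint on the Grid.** Apply Lemma 2 with $\eta=\delta/(4N)$ and $b=\lceil2\log H\rceil$, and add $\infty$ to the resulting set $\Omega$. Then $|\Omega|=(L/\delta)^{O(\log L)}$, and $\Omega$ does not depend on $v$.

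Let $0=x_0<\dots<x_m$ list zero and the distinct positive finite entries of $V$. Set

$$g_i=\Big(1+\frac{\delta(m-i+1/2)}N\Big)(x_i-x_{i-1}).$$

These numbers lie in $[H^{-2},2H]\subseteq[2^{-b},2^b]$, so Lemma 2 provides points $y_i\in\Omega$. Since $\eta g_i\le\frac{\delta}{2N}(x_i-x_{i-1})$, we have

$$1+\frac{\delta(m-i)}N\ \le\ \frac{y_i-y_{i-1}}{x_i-x_{i-1}}\ \le\ 1+\frac{\delta(m-i+1)}N.$$

Let $\varphi$ interpolate the points $(x_i,y_i)$ linearly and continue with slope $1$ beyond $x_m$. Its slopes are non-increasing and lie in $[1,1+\delta]$. By Lemma 1, $U=\varphi\circ V$ satisfies

$$U\in\Omega^S,\qquad TU\le U,\qquad U\le(1+\delta)V.$$

**Step 3: Rounded Iteration.** Let $\lceil x\rceil_\Omega$ be the least element of $\Omega$ that is at least $x$. Define $X_0=0$ and $X_{i+1}=\lceil TX_i\rceil_\Omega$.

This sequence is non-decreasing, so it stabilizes at some $X^*$ within $N|\Omega|$ rounds. We have $TX^*\le X^*$, and hence $V\le X^*$. Moreover, $X_i\le U$ implies $X_{i+1}\le\lceil TU\rceil_\Omega\le U$. Thus

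$$V\le X^*\le(1+\delta)V.$$

**Step 4: The Circuit.** Represent $X_i(s)$ by the bits $[X_i(s)\ge\omega]$ for $\omega\in\Omega$.

Consider an action with successors $s',s''$ whose reward depends on at most the input $v_j$. Its rounded value is a non-decreasing function of $(X_i(s'),X_i(s''),v_j)$. This value is at least $\omega$ exactly when

$$[X_i(s')\ge\omega']\wedge[X_i(s'')\ge\omega'']\wedge[v_j\ge\beta]$$

holds for some triple $(\omega',\omega'',\beta)\in\Omega^2\times\{0,1\}$ at which the function is at least $\omega$. This is a monotone formula of size $O(|\Omega|^2)$.

Rounding commutes with max and min. The bits of $X_{i+1}(s)$ are therefore obtained by an OR or an AND over the actions of $s$. All rounds together use $O(N^2|\Omega|^4)$ gates. The output is the bit stating that $X^*$ exceeds $(1+\delta)t$ at the initial state. By Step 3, it has the required behaviour.

**Step 5: Long-Run Average Reward.** We use the standard passage to discounting (cf. Andersson and Miltersen 2009). For $0<\lambda<1$, obtain $\mathcal G_\lambda$ by multiplying all rewards by $\lambda$ and stopping after every step with probability $\lambda$.

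Fix a Boolean $v$ and a pair of MD policies, with transition matrix $\mathsf P$ and reward vector $r$. The TR value in $\mathcal G_\lambda$ is an entry of $\lambda(I-(1-\lambda)\mathsf P)^{-1}r$. As $\lambda\to0$, it tends to the LRA value in $\mathcal G$ under the same policies.

By Cramer's rule, this entry is a quotient $A(\lambda)/B(\lambda)$ of integer polynomials whose coefficients are bounded in absolute value by $H'=2^{\mathrm{poly}(L)}$. The limit is finite, so after cancelling powers of $\lambda$ we have $|B(0)|\ge1$. For $\lambda\le1/(4H')$, both polynomials differ from their values at $0$ by at most $2H'\lambda$. Hence

$$\Big|\frac{A(\lambda)}{B(\lambda)}-\frac{A(0)}{B(0)}\Big|\le8H'^2\lambda.$$

Both games have optimal MD policies, so the same bound holds for their values.

Choose a rational $\lambda$ with $\mathrm{poly}(L,\log(1/\delta))$ bits that makes this error at most $\delta^2/4\le\delta t/4$. Put $t'=(1+\delta/4)t$. Inputs to be rejected have TR value at most $t'$ in $\mathcal G_\lambda$. Inputs to be accepted have TR value greater than $(1+3\delta/4)t\ge(1+\delta/4)t'$.

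Now apply Steps 1–4 to $\mathcal G_\lambda$ with $t'$ and $\delta/4$. We still have $N=O(L)$, and $b=\mathrm{poly}(L,\log(1/\delta))$, so the size bound is unchanged. ∎

## B Details for Section 4

### B.1 Matching with a Gap – Lemma 3

We follow Cavalar et al. (2025), who use the approximation method of Razborov (1985). We need the following result of Rao (2020), which sharpens Alweiss et al. (2021).

**Robust Sunflower Lemma.** *There is a constant $C_0$ such that the following holds for $0<\gamma,\xi<1/2$. Every family of at least $(C_0\log(k/\xi)/\gamma)^k$ distinct sets of size $k$ has a subfamily of at least two sets, with intersection $Z$, that has this property: if $W$ contains each element independently with probability $\gamma$, then with probability at least $1-\xi$ some member $S$ of the subfamily satisfies $S\setminus Z\subseteq W$.*

**Test Graphs.** Let $X$ be a uniformly random perfect matching. It contains a given matching of $\ell$ edges with probability $(n-\ell)!/n!\le(\mathrm e/n)^\ell$.

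Let $W$ contain each of the $2n$ vertices independently with probability $\gamma$, and let $Y$ consist of all edges touching $W$. By Markov's inequality, $|W|\le4\gamma n$ with probability at least $1/2$. So the circuit always accepts $X$, and it rejects $Y$ with probability at least $1/2$.

Put $\xi=n^{-6w}$ and $r=C_1w^3\log^2n/\gamma^2$ for a sufficiently large constant $C_1$. Choose the constant $c$ in the lemma so small that $\mathrm e r/n\le1/3$.

**Claim.** *Let $1\le\ell\le2w$. Every family of more than $r^\ell$ matchings with $\ell$ edges has a subfamily $\mathcal F'$ of at least two members, all containing a matching $D$, such that*

$$\Pr[D\subseteq Y\text{ and no member of }\mathcal F'\text{ is contained in }Y]\le\xi.$$

*Proof.* Label the vertices independently and uniformly by elements of $[\ell]$. Call a matching *consistent* if the two ends of each edge have equal labels and different edges have different labels. This happens with probability $\ell!/\ell^{2\ell}\ge(\mathrm e\ell)^{-\ell}$. Fix a labelling with at least $(r/(\mathrm e\ell))^\ell$ consistent members.

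A consistent matching is determined by its set of $2\ell$ vertices. Since $\log(2\ell/\xi)=O(w\log n)$, a sufficiently large $C_1$ ensures

$$\frac r{\mathrm e\ell}\ge\Big(\frac{C_0\log(2\ell/\xi)}\gamma\Big)^2.$$

Apply the Robust Sunflower Lemma to the vertex sets of the consistent members. It gives a subfamily $\mathcal F'$ whose vertex sets have intersection $Z$.

Let $D$ consist of the edges joining two vertices of $Z$ with equal labels. Every $M\in\mathcal F'$ contains $D$, and every edge of $M\setminus D$ has an end outside $Z$. With probability at least $1-\xi$, some $M\in\mathcal F'$ has all its vertices outside $Z$ in $W$. In that case $M\setminus D\subseteq Y$, which proves the claim. ∎

**Approximators.** An *approximator* is a family of matchings with at most $w$ edges each, having at most $r^\ell$ members with $\ell$ edges for every $\ell$. It accepts the graphs that contain one of its members. Inputs and constants have exact approximators.

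We process the gates in topological order, as follows.

1. For an OR gate, take the union of the two input families. For an AND gate, take all unions of one member from each family that are matchings.
2. While there are more than $r^\ell$ members with $\ell$ edges for some $1\le\ell\le2w$, replace a subfamily $\mathcal F'$ given by the claim with its matching $D$.
3. Discard all members with more than $w$ edges.

Each replacement makes the family smaller, so there are at most $(n^2+1)^{2w}\le n^{5w}$ replacements per gate.

**Errors at One Gate.** Compare the new approximator with the gate applied to the two old approximators.

Only a replacement can cause $Y$ to be newly accepted. This has probability at most $n^{5w}\xi\le2^{-w}$.

Only discarding can cause $X$ to be newly rejected, because a union that is not a matching is never contained in $X$. This has probability at most $\sum_{\ell>w}(\mathrm er/n)^\ell\le2^{-w}$.

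**The Output Gate.** Suppose the circuit has $g$ gates. If the final approximator contains the empty matching, it always accepts $Y$, whereas the circuit rejects $Y$ with probability at least $1/2$. Otherwise it accepts $X$ with probability at most $\sum_{\ell\ge1}3^{-\ell}=1/2$, whereas the circuit always accepts $X$. In both cases, monotonicity and a union bound over the gates give $g\,2^{-w}\ge1/2$. ∎

### B.2 Matching Upper Bounds – Proposition 1

Let $h_0$ be the support function of $P_{n,0}$, and let $\bar v$ be the average entry of $v$. Then $h=\theta\bar v+(1-\theta)h_0$. Both games pay a uniformly random entry of $v$ with probability $\theta$. It remains to approximate $h_0$ in the other branch.

**Part (a).** Pay the constant $1/2$. This suffices because $0\le h_0(v)\le1$.

**Part (b).** By Birkhoff's theorem, $nh_0(v)$ is the maximum weight of a matching. Put $k=\lceil\sqrt{2n}\rceil$. Take a family of $O(n^2)$ maps $[n]\to[k]$ under which any two distinct points collide with probability at most $1/k$ (Carter and Wegman 1979).

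The game draws maps $f,g$ from this family and a cell $(a,b)\in[k]^2$, all uniformly and independently. The environment picks $(i,j)$ with $f(i)=a$ and $g(j)=b$, and the reward is $(2k^2/n)v_{ij}$. An empty cell pays $0$. Writing $m_{ab}$ for the largest entry of $v$ in a cell, or $0$ if it is empty, the value is

$$\frac2n\,\mathbb E_{f,g}\sum_{a,b}m_{ab}.$$

The cells split into $k$ diagonals according to $b-a\bmod k$. Entries taken from different cells of one diagonal form a matching. Hence $\sum m_{ab}\le k\,nh_0(v)$, and the value is at most $2k\,h_0(v)$.

Conversely, fix a maximum-weight matching. Two of its edges share a cell with probability at most $1/k^2\le1/(2n)$. So each of its edges is, with probability at least $1/2$, the only edge of the matching in its cell. Hence $\mathbb E\sum m_{ab}\ge nh_0(v)/2$, and the value is at least $h_0(v)$. ∎

## C Details for Section 5

### C.1 Approximating an Arc

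Write $u(\psi)=(\cos\psi,\sin\psi)$. For a closed interval $I$ of angles with length $\omega\in(0,\pi]$, let $D_I$ be the set of points $z$ in the cone spanned by $u(I)$ such that

$$z\cdot u(\psi)\le1\quad\text{for every direction }\psi\text{ outside the interior of }I.$$

This set is convex and contains the origin.

**Lemma 4 (Arcs).** *For every $k\ge2$, there is a polygon $R$ with the following properties.*

1. *It is obtained from $O(k)$ points of $D_I$ by $O(k)$ operations of the forms $\operatorname{conv}(A\cup B)$ and $\lambda A+(1-\lambda)B$, where $\lambda\in[0,1]$.*
2. *It is contained in the unit disc.*
3. *It satisfies $h_R(u(\psi))\ge\cos(2\pi/2^k)$ for all $\psi\in I$.*

*Proof.* Rotate so that $I=[0,\omega]$. For $j\ge2$ and $0<i<2^j$, define

$$\alpha_j=\frac\omega{2^j},\qquad r_j=\frac{\alpha_j}{\sin\alpha_j},\qquad z_j(i)=r_j\,u(i\alpha_j).$$

A direction outside the interior of $I$ makes an angle of at least $\alpha_j$ with $z_j(i)$. Since $r_j\cos\alpha_j=\alpha_j/\tan\alpha_j\le1$, all these points lie in $D_I$.

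Start with $E_2=\{z_2(2)\}$ and $O_2=\operatorname{conv}\{z_2(1),z_2(3)\}$, and set

$$\begin{aligned}E_{j+1}&=\cos(\alpha_{j+1})\,\operatorname{conv}(E_j\cup O_j),\\ O_{j+1}&=\operatorname{conv}\Big(\tfrac12(E_j+O_j)\cup\{z_{j+1}(1),\,z_{j+1}(2^{j+1}-1)\}\Big).\end{aligned}$$

Scaling by a factor at most $1$ is a mixture with the origin. Thus each level uses constantly many permitted operations, and all sets stay in $D_I$.

*Lower bound.* From $r_{j+1}=r_j\cos\alpha_{j+1}$ we obtain

$$\begin{aligned}z_{j+1}(2i)&=\cos(\alpha_{j+1})\,z_j(i)&&(1\le i\le2^j-1),\\ z_{j+1}(2i+1)&=\tfrac12\big(z_j(i)+z_j(i+1)\big)&&(1\le i\le2^j-2).\end{aligned}$$

By induction, $E_j$ contains $z_j(i)$ for all even $i$, and $O_j$ contains it for all odd $i$.

*Upper bound.* For $\psi\in I$, let

$$a_j(\psi)=\cos\operatorname{dist}(\psi,2\alpha_j\mathbb Z),\qquad b_j(\psi)=\cos\operatorname{dist}(\psi,\alpha_j+2\alpha_j\mathbb Z).$$

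The two distances sum to $\alpha_j$. It follows that

$$\max(a_j,b_j)=a_{j+1},\qquad\tfrac12(a_j+b_j)=\cos(\alpha_{j+1})\,b_{j+1}.$$

Since $|\psi-i\alpha_j|\le\pi$, the product $z_j(i)\cdot u(\psi)$ is at most $r_ja_j(\psi)$ for even $i$ and at most $r_jb_j(\psi)$ for odd $i$. Induction now gives

$$h_{E_j}(u(\psi))\le r_ja_j(\psi),\qquad h_{O_j}(u(\psi))\le r_jb_j(\psi)\qquad(\psi\in I).$$

Take $R=E_k/r_k$, which is permitted because $r_k\ge1$. Its support function is at most $1$ on $I$ by the upper bound, and in all other directions because $R\subseteq D_I$. Finally, every $\psi\in I$ is within $2\alpha_k\le2\pi/2^k$ of an angle $i\alpha_k$ with $i$ even and $0<i<2^k$. As $u(i\alpha_k)\in R$, property 3 follows. ∎

### C.2 Gadgets for $L^2$-Balls – Theorem 3

**From Programs to Gadgets.** Consider a straight-line program on $v_1,\dots,v_d$ that uses binary maxima and non-negative linear combinations of at most three earlier functions. Call $f(1,\dots,1)$ the *mass* of a function $f$. Suppose every maximum joins two functions of equal mass.

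Functions of mass zero vanish identically and can be dropped. Divide every other function by its mass. Linear combinations then become coin flips, and maxima become choices of the environment. By backward induction, an output of mass $1$ is the support function of the polytope realized by the resulting gadget.

**One Coordinate at a Time.** Define

$$S_j=\sum_{i\le j}v_i,\qquad\sigma_j=\Big(\sum_{i\le j}(v_i-S_j/j)^2\Big)^{1/2},\qquad\kappa_j=\sqrt{\frac{j-1}j}.$$

For $j\ge2$, put $t_j=\kappa_j\big(v_j-S_{j-1}/(j-1)\big)$. The usual variance recursion reads

$$\sigma_j^2=\sigma_{j-1}^2+t_j^2.$$

Fix $k\ge3$ and let $c=\cos(2\pi/2^k)$. We compute functions $f_j=\kappa_jS_j+g_j$ such that, for all $v\in\mathbb R^d$,

$$c^{j-1}\sigma_j\le g_j\le\sigma_j.\tag{1}$$

The program computes $f_j$ and $S_j$. The functions $g_j$ and $t_j$ appear only in the analysis. We start with $f_1=0$.

For $j\ge2$, the vector $(\kappa_{j-1}/\kappa_j,\ 1/(j-1))$ has length $1$, because $j(j-2)+1=(j-1)^2$. Write it as $u(\psi_j)$ with $\psi_j\in(0,\pi/2]$. For every point $z=(x,y)$,

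$$\kappa_jS_j+x\,g_{j-1}+y\,t_j=x\,f_{j-1}+\kappa_j(1+y)\,v_j+\kappa_j\big(1-z\cdot u(\psi_j)\big)S_{j-1}.\tag{2}$$

Let $I$ be either $[-\pi/2,\psi_j]$ or $[\psi_j,\pi/2]$, omitting the second interval when $j=2$. For $z\in D_I$, all three coefficients on the right of (2) are non-negative. Indeed, $x\ge0$ holds in the cone spanned by $u(I)$, and neither $-\pi/2$ nor $\psi_j$ is interior to $I$. So (2) is a single step of the program. Its mass is $j\kappa_j$ for every $z$, since $g_{j-1}$ and $t_j$ vanish at the all-ones vector.

Associate with a polygon $A$ the function $\kappa_jS_j+h_A(g_{j-1},t_j)$. Convex hulls of polygons correspond to maxima of these functions, and mixtures correspond to mixtures. Let $R$ be the convex hull of the polygons that Lemma 4 provides for the intervals above. In $O(k)$ steps we obtain

$$f_j=\kappa_jS_j+g_j,\qquad g_j=h_R(g_{j-1},t_j).$$

Since $g_{j-1}\ge0$, the vector $(g_{j-1},t_j)$ lies in the right half-plane. Lemma 4 gives

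$$c\sqrt{g_{j-1}^2+t_j^2}\le g_j\le\sqrt{g_{j-1}^2+t_j^2},$$

and (1) follows by induction.

**The Ball.** We have $h_P(v)=q\cdot v+\rho\sigma_d$. The least value of $p_i$ on $P$ is $q_i-\rho\kappa_d$, which is non-negative because $P\subseteq\Delta_d$. With $O(d)$ further steps, the program outputs

$$\sum_i(q_i-\rho\kappa_d)v_i+\rho f_d=q\cdot v+\rho g_d.$$

This function has mass $1$, so it equals $h_Q$ for the realized polytope $Q$. Choose $k=O(\log(d/\varepsilon))$ with $c^{d-1}\ge1-\varepsilon$. By (1), $h_Q$ lies between the support functions of $q+(1-\varepsilon)(P-q)$ and $P$, which proves both inclusions. The total size is $O(dk)$. ∎

### C.3 Translating $L^2$-RMDPs – Corollary 1

Let the RMDP have $m$ states and put $\eta=\delta/(8m)$.

**Local Error.** Apply Theorem 3 to each uncertainty set, with $\varepsilon=\eta p_{\min}/4$. Then round the distributions in each gadget to rational ones. A play visits each gadget state at most once. So, for a gadget of size $g$, using $O(\log(g/\varepsilon))$ bits per probability changes all exit probabilities by at most $\varepsilon$.

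Let $Q(s,a)$ be the set realized after rounding. Every point of $\mathcal P(s,a)$ is within $\eta p_{\min}/2$ of a point of $Q(s,a)$ in each coordinate, and conversely. Corresponding probabilities are thus within a factor $1+\eta$ of each other.

**Global Error.** In a Markov chain with $m$ states and a fixed graph, consider the absorption probabilities, the stationary probabilities of recurrent classes, and the expected numbers of visits to transient states. By the matrix-tree formulas, each is a quotient of polynomials in the transition probabilities with non-negative coefficients and degree at most $m$. See Freidlin and Wentzell (1984, Ch. 6), and Solan (2003) for their use in games.

Each of these quantities therefore changes by a factor of at most $(1+\eta)^{2m}$. As rewards are non-negative, TR and LRA values change by a factor of at most $(1+\eta)^{4m}\le1+\delta$. Whether a TR value is infinite depends only on the graph and the rewards.

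Closed constant-support RMDPs have optimal MD policies for both players (MWW, Thm. 2). Hence the same bound holds between the values of the RMDPs with uncertainty sets $\mathcal P$ and $Q$.

**The Game.** After each action of the agent, run the corresponding gadget. Insert delay steps so that every passage through any gadget takes the same number $D$ of steps. This increases the length only polynomially. Now $D+1$ Bellman updates of the game equal one robust update with the sets $Q(s,a)$ on the original states.

In finite SGs and polytopic RMDPs, value iteration from zero converges to the TR value, and the iterates divided by their index converge to the LRA value (MWW, Sec. 4 and Thm. 3). So the TR values agree. The LRA values agree after multiplying the game's rewards by $D+1$. ∎

### C.4 Separable Sets – Proposition 2

Let $m=\lceil d/\varepsilon\rceil$. Call a distribution $p=q+k/m$ with $k\in\mathbb Z^d$ *admissible* if

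$$\sum_i\lceil m\,c_i(p_i)\rceil\le m.$$

Let $Q$ be the convex hull of the admissible distributions. Then $Q\subseteq P$.

**Approximation.** For $p\in P$, the point $p'=(1-\varepsilon)p+\varepsilon q$ is within $L^1$-distance $2\varepsilon$ of $p$. By convexity, $\sum_ic_i(p'_i)\le1-\varepsilon$.

Round each deviation $p'_i-q_i$ towards zero to a multiple of $1/m$. Then move deviations of the prevailing sign towards zero, in steps of $1/m$, until their sum is zero. This moves $p'$ by at most $2d/m\le2\varepsilon$. It increases no cost, because each $c_i$ is convex and minimal at $q_i$. The rounded costs sum to at most $(1-\varepsilon)m+d\le m$, so the result is admissible.

**The Gadget.** The gadget processes the exits in order. Its state records the index $i$, the sum $k_1+\dots+k_{i-1}$, and the rounded cost spent so far. The environment chooses any $k_i$ that can be completed to an admissible distribution. The play then leaves through exit $i$ with probability

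$$\frac{p_i}{1-p_1-\dots-p_{i-1}}.$$

The denominator is determined by the state. States in which it is zero are unreachable and are omitted.

Deterministic policies produce exactly the admissible distributions, so the gadget realizes $Q$. It has $O(dm^2)$ states with $O(m)$ actions each, and hence size $O(d^4/\varepsilon^3)$. ∎
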